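# Sharp Rates for Learning Treatment on the Treated under Lipschitz Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a trial must be to learn the effect of treatment on the treated (ETT), $\mathbb E[Y_x\mid X=x']$, for a continuous $d$-dimensional treatment under unobserved confounding. The trial records the dose each unit would have taken and then assigns one. We assume that response functions and propensity densities are Lipschitz given an otherwise arbitrary latent confounder. Zhang (2026) showed that these assumptions make the ETT smooth in each of its two arguments. That smoothness alone gives the rates of a $2d$-dimensional problem, whereas the assumptions themselves give $d$-dimensional rates. We determine these rates up to constants. The whole ETT function can be learned with average error $n^{-1/(d+2)}$, the rate for a single dose–response curve. The best rule for overriding the natural dose has minimax regret $\sqrt{\log n}\,(\log n/n)^{1/(d+2)}$, a factor $\sqrt{\log n}$ above that of the best fixed dose. The uniform error is $n^{-1/(d+2)}\log n$. The lower bounds hold for every design fixed in advance, even when the observational and interventional distributions are both known.

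## 1 Introduction

Under unobserved confounding, the dose a unit chooses carries information about how it would respond to other doses. This information is summarized by the effect of treatment on the treated, $g(x,x')=\mathbb E[Y_x\mid X=x']$ (Pearl, 2000). Observational data reveal the diagonal of $g$, and an ordinary randomized trial reveals its average over $x'$. With a continuous treatment, the two together do not say how a unit's own choice should be corrected.

**Example 1.** Let $U=\pm1$ with equal probability. Let $r$ and $f$ equal $\frac12\sin(4\pi x)$ on $[0,\frac12]$ and on $[\frac12,1]$ respectively, and zero elsewhere. The dose has conditional density $1+Ur(x)$ on $[0,1]$. A binary outcome has success probability $\frac12+Uf(x)$ in a system $\mathcal M$, and $\frac12-Uf(x)$ in a system $\mathcal M'$.

In both systems $X$ is uniform and $\mathbb E[Y\mid X=x]=\mathbb E[Y_x]=\frac12$, so the treatment looks inert. Their ETT functions, however, are $\frac12\pm f(x)r(x')$. Consider giving dose $5/8$ to units who would choose less than $1/4$, and dose $7/8$ to the rest. This raises the success rate by $1/(4\pi)$ in $\mathcal M$ and lowers it by as much in $\mathcal M'$. ∎

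Three lines of work bear on this problem. *Smoothness bounds* confine $g$ between envelopes. Kim et al. (2018) assume that $g$ is Lipschitz in its first argument (smooth treatment response, STR) and in its second (smooth treatment selection, STS). Zhang (2026) derives both conditions from Lipschitz mechanisms and finds the sharp bounds under them. *Preference trials* measure $g$ by recording the natural treatment before overriding it, and have been developed for finitely many treatments (Bareinboim et al., 2015; Knox et al., 2019). *Structured nonparametric estimation* obtains low-dimensional rates, up to logarithms, from mixed smoothness (Lin, 2000; Neumann, 2000) or from a small number of latent classes (Vandermeulen and Ledent, 2021; Chhor et al., 2024). App. A compares these results with ours.

We take Zhang's model and ask what it costs to measure the function that his results bound. Since $g$ has twice as many arguments as the dose–response curve, one expects a much larger trial.

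We make three contributions.

1. *The ETT costs no more than one curve.* Its minimax average error is $n^{-1/(d+2)}$, with no logarithm and no restriction on the confounder (Thms. 2 and 6).
2. *Tailoring the dose costs a factor $\sqrt{\log n}$.* We find the exact order of the regret, and also of the uniform error (Thms. 3 and 6, Prop. 5).
3. *STR and STS lose this advantage.* Under those two conditions alone, all three exponents fall to $1/(2d+2)$ (Prop. 4).

Proofs are in App. B.

**Notations.** We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$ and $|\cdot|$ for the Euclidean norm. Lipschitz constants refer to the former, a choice that affects no rate. Constants $c,C>0$ depend only on $d,L_X,L_Y$. The relation $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$ for all large $n$.

## 2 Lipschitz Mechanisms for Counterfactual Learning

We fix a covariate value and suppress it. A structural causal model (SCM) sets $X\gets f_X(U,\varepsilon_X)$ and $Y\gets f_Y(X,U,\varepsilon_Y)$, where $U,\varepsilon_X,\varepsilon_Y$ are independent. Doses lie in $\mathbb X=[0,1]^d$, and $U$ is unrestricted. Let $h_u(x)=\mathbb E f_Y(x,u,\varepsilon_Y)$. The dose–response curve and the ETT function are
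$$\tau(x)=\mathbb E\,h_U(x),\qquad g(x,x')=\int h_u(x)\,dP(u\mid x').$$

Fix $L_X,L_Y>0$. Let $\mathscr L$ be the class of SCMs satisfying the assumptions of Zhang (2026):

- **(A1)** The outcome lies in $[0,1]$.
- **(A2)** Every $h_u$ is $L_Y$-Lipschitz.
- **(A3)** Given $U=u$, the dose has a density $p_u$ that is $L_X$-Lipschitz on $\mathbb X$.

The observed density $p=\mathbb E\,p_U$ is then $L_X$-Lipschitz. It may vanish, so overlap is not assumed. Proposition 2 of Zhang (2026) gives the following, whenever $p(x'),p(y')>0$:
$$|g(x,x')-g(y,x')|\le L_Y\|x-y\|,\tag{STR}$$
$$|g(x,x')-g(x,y')|\le \frac{L_X\|x'-y'\|}{\max\{p(x'),p(y')\}}.\tag{STS}$$
Let $\mathscr S\supseteq\mathscr L$ be the class of SCMs that have an $L_X$-Lipschitz density $p$ and satisfy (A1), (STR) and (STS).

**Trials.** A trial enrolls $n$ independent units. For unit $t$ it records the natural dose $X'_t\sim p$, assigns $X_t\sim q_t(\cdot\mid X'_t)$ by independent randomization, and observes the resulting outcome $Y_t$. Thus
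$$\mathbb E[Y_t\mid X_t,X'_t]=g(X_t,X'_t).$$
The *design* $(q_1,\dots,q_n)$ is arbitrary but fixed in advance. In the *uniform design*, $X_t$ is uniform on $\mathbb X$ and independent of $X'_t$.

The output is an estimate $\hat g$, a rule $\hat\pi:\mathbb X\to\mathbb X$, or a single dose $\hat x$. We consider four losses:
$$\begin{aligned}
\ell_{\rm avg}&=\iint p(x')\,|\hat g-g|(x,x')\,dx\,dx',\\
\ell_{\rm sup}&=\sup_{x,x'}\,p(x')\,|\hat g-g|(x,x'),\\
\ell_{\rm rule}&=\int p(x')\Big[\max_x g(x,x')-g(\hat\pi(x'),x')\Big]dx',\\
\ell_{\rm fix}&=\max_x\tau(x)-\tau(\hat x).
\end{aligned}$$
The minimax risk $R_n(\ell,\mathscr M)$ is the infimum, over designs and outputs, of the largest expected loss in the class $\mathscr M$. Both the design and the output may use exact knowledge of the observational distribution.

### 2.1 Structure of Treatment on the Treated

Put $G(x,x')=p(x')g(x,x')$, with $G=0$ where $p=0$. In $\mathscr L$, Bayes' rule gives
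$$G(x,x')=\mathbb E\big[h_U(x)\,p_U(x')\big].\tag{1}$$
The conditions (STR) and (STS) vary one factor of this product at a time. Varying both shows that $G$ has very little detail that is fine in both arguments at once.

To quantify this, partition $\mathbb X$ into dyadic cubes of side $2^{-k}$, called *level $k$*. We use three orthogonal projections on $L^2(\mathbb X)$:

- $E_k$ averages over each level-$k$ cube.
- $D_0=E_0$, and $D_k=E_k-E_{k-1}$ for $k\ge1$.
- $P_k$ projects onto the functions that are affine on each level-$k$ cube.

The same letters denote their kernels. Let the vector $w_k(x)$ list an orthonormal basis of the range of $D_k$. Define
$$\Theta_{jk}=\iint G(x,x')\,w_j(x)w_k(x')^{\!\top}dx\,dx',\qquad T_m=\sum_{j=0}^m D_j\otimes P_{m-j}.$$
The operator $T_m$ is a sparse-grid operator in the sense of Smolyak (1963).

**Lemma 1.** *Under (A1)–(A3), for all $j,k\ge0$ and $m\ge1$:*

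*(a) the nuclear norm of $\Theta_{jk}$ is at most $R_{jk}=(1+2L_X)(1+2L_Y)2^{-j-k}$;*

*(b) $\sup_{x,x'}|G-T_mG|\le Cm2^{-m}$;*

*(c) $\int\sup_x|G-T_mG|(x,x')\,dx'\le C\sqrt m\,2^{-m}$.*

Part (c) improves on (b) because a Lipschitz density cannot bend strongly at every scale around a typical point.

## 3 Upper Bounds on Learning Treatment on the Treated

Throughout this section the design is uniform. We estimate $G$ by some $\hat G$ and set $\hat g=\hat G/p$ where $p>0$.

The matrix $n^{-1}\sum_tY_t\,w_j(X_t)w_k(X'_t)^{\top}$ is unbiased for $\Theta_{jk}$. Let $\hat\Theta_{jk}$ be its Frobenius projection onto the nuclear-norm ball of radius $R_{jk}$, which takes one singular value decomposition. Set
$$\hat G(x,x')=\sum_{j,k=0}^m w_j(x)^{\!\top}\hat\Theta_{jk}\,w_k(x'),\qquad m=\Big\lfloor\frac{\log_2n}{d+2}\Big\rfloor.\tag{2}$$

**Theorem 2.** *Under (A1)–(A3), the estimator (2) satisfies $\mathbb E\|\hat G-G\|_{L^2}^2\le Cn^{-2/(d+2)}$. Hence $\mathbb E\,\ell_{\rm avg}\le Cn^{-1/(d+2)}$.*

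This is the optimal rate for one Lipschitz function of $d$ variables (Stone, 1982). About $\log n$ blocks lie on the critical line $j+k=m$, and without the projection each would contribute a squared error of order $n^{-2/(d+2)}$. The projection makes these contributions decay geometrically in $\min\{j,k\}$.

### 3.1 Dose Rules and Uniform Error

Choosing a dose requires accuracy at all candidate doses simultaneously. For this we use the linear estimator
$$\tilde G_m(x,x')=\frac1n\sum_{t=1}^nY_t\sum_{j=0}^mD_j(x,X_t)\,P_{m-j}(x',X'_t),\tag{3}$$
and the rule $\hat\pi(x')\in\arg\max_x\tilde G_m(x,x')$.

**Theorem 3.** *Assume (A1)–(A3).*

*(a) If $2^{m(d+2)}\asymp n/\log n$, then $\mathbb E\,\ell_{\rm rule}\le C\sqrt{\log n}\,(\log n/n)^{1/(d+2)}$.*

*(b) If $2^{m(d+2)}\asymp n$, then $\hat g=\tilde G_m/p$ has $\mathbb E\,\ell_{\rm sup}\le Cn^{-1/(d+2)}\log n$.*

The rule in (a) uses neither the observational distribution nor the sensitivity parameters $L_X,L_Y$.

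## 4 Sharpness Analysis

We first show that these rates are out of reach under (STR) and (STS), and then that they are optimal under (A1)–(A3).

Call a model *flat* if $Y$ is binary, $X$ is uniform, and $\mathbb E[Y\mid X=x]=\tau(x)=\frac12$ for all $x$, as in Ex. 1. All flat models have the same observational and interventional distributions.

**Proposition 4.** *Under (STR) and (STS),*
$$R_n(\ell_{\rm avg},\mathscr S)\asymp n^{-\frac1{2d+2}},\qquad R_n(\ell_{\rm rule},\mathscr S)\asymp R_n(\ell_{\rm sup},\mathscr S)\asymp\Big(\frac{\log n}n\Big)^{\frac1{2d+2}}.$$
*The lower bounds hold among flat models.*

For the choice of a single dose, the two classes are equally hard.

**Proposition 5.** $R_n(\ell_{\rm fix},\mathscr L)\asymp R_n(\ell_{\rm fix},\mathscr S)\asymp(\log n/n)^{1/(d+2)}$.

### 4.1 Sharp Rates

**Theorem 6.** *For every $d\ge1$ and all $L_X,L_Y>0$,*
$$\begin{aligned}
R_n(\ell_{\rm avg},\mathscr L)&\asymp n^{-1/(d+2)},\\
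R_n(\ell_{\rm rule},\mathscr L)&\asymp\sqrt{\log n}\,(\log n/n)^{1/(d+2)},\\
R_n(\ell_{\rm sup},\mathscr L)&\asymp n^{-1/(d+2)}\log n.
\end{aligned}$$
*The uniform design attains all three rates, and the lower bounds hold among flat models.*

The main step is the lower bound for rules. We hide a good dose for each small group of units, with a benefit accumulated over $M\asymp\log n$ scales. The obvious way to respect (A3) is to give each scale a slope of order $1/M$, but this cancels the accumulation. We instead give each scale a random slope of order $M^{-1/2}$, and skip a scale wherever the slope has already grown large. Every latent density stays Lipschitz, every scale survives with probability at least $\frac12$, and the total benefit gains a factor $\sqrt M$.

Table 1 restates the results as sample sizes.

| Loss | (STR) and (STS) | (A1)–(A3) |
|---|---|---|
| ETT, average error | $\epsilon^{-(2d+2)}$ | $\epsilon^{-(d+2)}$ |
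| Best fixed dose | $\epsilon^{-(d+2)}\lambda$ | $\epsilon^{-(d+2)}\lambda$ |
| Best rule | $\epsilon^{-(2d+2)}\lambda$ | $\epsilon^{-(d+2)}\lambda^{(d+4)/2}$ |
| ETT, uniform error | $\epsilon^{-(2d+2)}\lambda$ | $\epsilon^{-(d+2)}\lambda^{d+2}$ |

*Table 1: Order of the number of units that is necessary and sufficient for risk $\epsilon$, with $\lambda=\log(1/\epsilon)$.*

## 5 Conclusions

Lipschitz mechanisms constrain the ETT function much more than its smoothness in each argument suggests. In a trial that records the natural dose, the whole function can be learned at the rate of one dose–response curve. Tailoring the dose to each unit's own choice multiplies the minimax regret by only $\sqrt{\log n}$, and that factor is necessary. Our lower bounds concern designs fixed in advance. We do not determine the regret of designs that adapt to earlier outcomes.

## A Related Work

**Smoothness bounds.** The model (A1)–(A3) and its reduction to (STR) and (STS) are due to Zhang (2026), building on Kim et al. (2018). Both papers concern what observational data identify. We ask about the cost of experiments, and show that the reduction changes this cost polynomially.

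**Rules that use the natural treatment.** Bareinboim et al. (2015) and Stensrud et al. (2024) show that such rules can outperform every fixed treatment. Knox et al. (2019) study trials that elicit preferences. These works treat finitely many treatments. For a continuous dose, one can regard the natural dose as the context of a Lipschitz contextual bandit, where the context and action dimensions add (Slivkins, 2014). The rates in Props. 4 and 5 are the familiar ones for Lipschitz functions. We prove them because our learner also knows the observational distribution.

**Finite latent mixtures.** Sen et al. (2017) exploit a small number of confounder states in discrete contextual bandits. Vandermeulen and Ledent (2021) obtain the exponent $1/3$ for finite mixtures of products of univariate Lipschitz densities. For bivariate Lipschitz densities with $K$ separable components, Chhor et al. (2024) obtain $\min\{(K/n)^{1/3},n^{-1/4}\}$ up to logarithms. Their components need not be Lipschitz on the whole domain with a common constant. That requirement is what (A2) and (A3) supply, and under it Thm. 2 allows infinitely many components at no cost.

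**Mixed smoothness.** By (1), $G$ has bounded mixed derivatives. Once this is noticed, sparse-grid methods give the exponent $1/(d+2)$ up to logarithms (Smolyak, 1963; Neumann, 2000). For $d=1$, the optimal $L^2$ rate in the tensor-product Sobolev space is $(\log n/n)^{1/3}$ (Lin, 2000). Thm. 2 is strictly faster because it uses the mixture structure. To our knowledge, the rates of Thm. 6 have not been established before for this class.

**Tools.** The nuclear-norm argument follows the standard one (Koltchinskii et al., 2011). Inequality (6) below is classical (see Dorronsoro, 1985). Stacking rectangles of equal volume is an idea from the small-ball problem (Talagrand, 1994). The testing reductions are standard (Tsybakov, 2009).

## B Proofs

An $L_X$-Lipschitz density on $\mathbb X$ is at most $\bar p=1+L_X$. If $x,s$ lie in a level-$k$ cube with centre $b$, then
$$P_k(x,s)=2^{kd}\big(1+12\cdot4^k\langle x-b,s-b\rangle\big),$$
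and otherwise $P_k(x,s)=0$. Hence $|P_k|\le(1+3d)2^{kd}$. Also $|D_k|\le2^{kd}$. Since these are projection kernels,
$$\int D_k(x,s)^2ds=|w_k(x)|^2\le2^{kd},\qquad\int P_k(x,s)^2ds\le C2^{kd}.\tag{4}$$
For $f=h_u$ or $f=p_u$, each of $f-E_kf$, $D_kf$ and $f-P_kf$ is uniformly at most $C2^{-k}$.

We use the following consequence of Bernstein's inequality (Boucheron et al., 2013, Ch. 2). Suppose each of $Z_1,\dots,Z_N$ is an average of $n$ i.i.d. variables that are bounded by $b$ and have second moment at most $s$. Then
$$\mathbb E\max_i|Z_i-\mathbb EZ_i|\le C\Big(\sqrt{\frac{s\log 2N}{n}}+\frac{b\log 2N}n\Big).\tag{5}$$

### B.1 Structure of the ETT function

**Proof of Lemma 1.** For (a), Eq. (1) writes $\Theta_{jk}$ as an average of rank-one matrices with nuclear norms $\|D_jh_U\|_{L^2}\|D_kp_U\|_{L^2}$. These two factors are at most $(1+2L_Y)2^{-j}$ and $(1+2L_X)2^{-k}$.

For (b), the identity $\sum_{j\le m}D_j=E_m$ gives
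$$h\otimes q-T_m(h\otimes q)=(h-E_mh)\otimes q+\sum_{j=0}^mD_jh\otimes(q-P_{m-j}q).$$
Taking $h=h_U$ and $q=p_U$ and averaging, we obtain
$$\sup_x|G-T_mG|(x,x')\le C2^{-m}\Big(1+\mathbb E\sum_{k=0}^m2^k|p_U-P_kp_U|(x')\Big).$$
Each summand is at most $C$, which proves (b).

For (c), integrate over $x'$ and apply the Cauchy–Schwarz inequality in $x'$ and in $k$. It then suffices to show that every Lipschitz $q$ satisfies
$$\sum_{k\ge0}4^k\|q-P_kq\|_{L^2}^2\le C\|\nabla q\|_{L^2}^2.\tag{6}$$

Expand $q=\sum_\nu\beta_\nu e_\nu$ in the orthonormal cosine basis of the cube. Integration by parts and Bessel's inequality give $\pi^2\sum|\nu|^2\beta_\nu^2\le\|\nabla q\|_{L^2}^2$. Let $q_k$ be the partial sum over $|\nu|\le2^k$. Applying Poincaré's inequality twice on each level-$k$ cube yields
$$\|q_k-P_kq_k\|_{L^2}^2\le C16^{-k}\|\nabla^2q_k\|_{L^2}^2\le C16^{-k}\sum_{|\nu|\le2^k}|\nu|^4\beta_\nu^2.$$
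Since $I-P_k$ is a contraction,
$$4^k\|q-P_kq\|^2_{L^2}\le C\sum_{|\nu|\le2^k}4^{-k}|\nu|^4\beta_\nu^2+C\sum_{|\nu|>2^k}4^k\beta_\nu^2.$$
For each $\nu$, the two geometric series in $k$ sum to at most $C|\nu|^2\beta_\nu^2$. This proves (6). ∎

### B.2 Upper bounds

**Proof of Theorem 2.** Fix $j,k\le m$ and write $N_j=2^{jd}$. Let
$$\xi_t=Y_tw_j(X_t)w_k(X_t')^\top,\qquad\zeta_t=\xi_t-\Theta_{jk},\qquad W=\frac1n\sum_t\zeta_t.$$
By (4), $\|\xi_t\|_F^2\le N_jN_k$. Hence $\mathbb E\|W\|_F^2\le N_jN_k/n$.

We next bound the operator norm of $W$. Orthonormality and (4) give
$$V_1:=\mathbb E\zeta_t\zeta_t^\top\preceq N_kI,\qquad V_2:=\mathbb E\zeta_t^\top\zeta_t\preceq\bar pN_jI.$$
These matrices have sizes at most $N_j$ and $N_k$ respectively.

Expand $n^4\,\mathbb E\operatorname{tr}[(WW^\top)^2]$ over four unit indices. A term vanishes unless its indices are all equal or form two pairs. Two of the pairings give $\operatorname{tr}V_1^2$ and $\operatorname{tr}V_2^2$. The third gives
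$$\mathbb E\operatorname{tr}[(\zeta_1\zeta_2^\top)^2]\le\mathbb E\|\zeta_1\zeta_2^\top\|_F^2=\operatorname{tr}V_2^2.$$
A term with all indices equal is at most $16N_j^2N_k^2$. Since $N_j,N_k\le n$, it follows that
$$\mathbb E\|W\|_{\rm op}^4\le C\Big(\frac{N_jN_k}n\Big)^2\Big(\frac1{N_j}+\frac1{N_k}+\frac1n\Big)\le C\Big(\frac{N_jN_k}n\Big)^22^{-d\min\{j,k\}}.$$

By Lem. 1(a), $\Theta_{jk}$ lies in the convex set onto which we project. Therefore $\|\hat\Theta_{jk}-\Theta_{jk}\|_F^2\le\langle W,\hat\Theta_{jk}-\Theta_{jk}\rangle$. The difference has nuclear norm at most $2R_{jk}$, so
$$\|\hat\Theta_{jk}-\Theta_{jk}\|_F^2\le\min\big\{4R_{jk}^2,\ \|W\|_F^2,\ 2R_{jk}\|W\|_{\rm op}\big\}.$$
Put $e=j+k-m$ and $l=\min\{j,k\}$. As $n\ge2^{m(d+2)}$, we have $N_jN_k/n\le4^{-m}2^{ed}$. Thus
$$\begin{aligned}
\mathbb E\|\hat\Theta_{jk}-\Theta_{jk}\|_F^2&\le C4^{-m}\min\{4^{-e},\,2^{ed},\,2^{-e+ed/2-ld/4}\}\\
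&\le C4^{-m}\min\{2^{-|e|},\,2^{d|e|-l/4}\}.
\end{aligned}$$
Each pair $(e,l)$ comes from at most two blocks. The sum of the last minimum over $l\ge0$ is at most $C(1+|e|)2^{-|e|}$, which is summable over $e\in\mathbb Z$. The blocks therefore contribute at most $C4^{-m}$ in total.

Finally, $G$ is Lipschitz by (1), so the omitted part $G-(E_m\otimes E_m)G$ is uniformly at most $C2^{-m}$. ∎

**Proof of Theorem 3.** Under the uniform design, $\mathbb E\tilde G_m=T_mG$. Each unit's contribution to (3) is bounded by $Cm2^{md}$. The functions $D_j(x,\cdot)$ are mutually orthogonal, so by (4) its second moment is at most
$$\bar p\sum_{j=0}^m\int D_j(x,s)^2ds\int P_{m-j}(x',s')^2ds'\le Cm2^{md}.$$
On a product of two level-$m$ cubes, $\tilde G_m-T_mG$ is constant in $x$ and affine in $x'$. Its supremum norm is therefore a maximum over at most $2^d4^{md}$ limits at vertices. By (5),
$$\mathbb E\sup|\tilde G_m-T_mG|\le C\big(m\sqrt{2^{md}/n}+m^22^{md}/n\big).\tag{7}$$

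In case (a), the right side is at most $C\sqrt m\,2^{-m}$. Since $\hat\pi$ maximizes $\tilde G_m$,
$$\ell_{\rm rule}\le2\int\sup_x|\tilde G_m-G|(x,x')\,dx'.$$
Lem. 1(c) then gives $\mathbb E\,\ell_{\rm rule}\le C\sqrt m\,2^{-m}$, which is the stated rate.

In case (b), the right side of (7) is at most $Cm2^{-m}$, and Lem. 1(b) completes the proof. ∎

### B.3 Tools for the lower bounds

Let $A=[\frac12,1]^d$ and $B=[0,\frac12]^d$. We perturb $g$ on $A\times B$, which leaves its diagonal unchanged.

**Lemma 7 (Realization).**

*(a) Let $(f,r)$ be a random pair of functions with finitely many possible values. Suppose that $f$ is $L_Y$-Lipschitz, bounded by $\frac12$ and zero outside $A$. Suppose that $r$ is $L_X$-Lipschitz, bounded by $1$, zero outside $B$, and has integral zero. Then $\frac12+\mathbb E[f(x)r(x')]$ is the ETT function of a flat model in $\mathscr L$.*

*(b) Let $F$ be bounded by $\frac12$, zero outside $A\times B$, and $\min\{L_X,L_Y\}$-Lipschitz in each argument, with $\int F(x,x')dx'=0$. Then $\frac12+F$ is the ETT function of a flat model in $\mathscr S$.*

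**Proof.** In both cases let $Y=\mathbf 1\{\varepsilon_Y\le h_U(X)\}$ with $\varepsilon_Y$ uniform on $[0,1]$.

For (a), take $U=(f,r,\sigma)$ with an independent fair sign $\sigma$. Set $h_U=\frac12+\sigma f$ and $p_U=1+\sigma r$. Then $p\equiv1$, and (1) gives the stated ETT function.

For (b), take $U=X$ uniform and $h_u(x)=\frac12+F(x,u)$, as in the realization argument of Zhang (2026).

In both cases the perturbation vanishes on the diagonal and integrates to zero in $x'$. The model is therefore flat. ∎

The next lemma shows that no design can locate a weak bump. Let $F_1,\dots,F_N:\mathbb R^d\times\mathbb X\to[-\frac12,\frac12]$ be continuous, with $F_i(z,\cdot)=0$ for $\|z\|\ge\rho$ and $\iint F_i^2\le v$. Let $A_0=[\frac58,\frac78]^d$. Call $a\in A_0^N$ *separated* if its entries are at least $2\rho$ apart.

For separated $a$, consider a model with uniform natural dose, binary outcome and
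$$g_a(x,x')=\tfrac12+\sum_iF_i(x-a_i,x').$$
Assume that these models share one observational distribution. Define
$$\gamma=\int\max\{0,\max_iF_i(0,x')\}\,dx',\qquad H=\sum_i\int\sup_z|F_i(z,x')|\,dx'.$$

**Lemma 8 (Hidden doses).** *Suppose that*
$$4N(16\rho)^d\le1\qquad\text{and}\qquad nv\le d\,4^{-d-2}\log(1/\rho).\tag{8}$$
*For every design there is a prior on separated tuples under which:*

*(a) every function $\hat x$ of the data has $P(\|\hat x-a_i\|<\rho)\le C\rho^{d/4}$ for all $i$;*

*(b) every rule has $\mathbb E\,\ell_{\rm rule}\ge\gamma-C\rho^{d/4}H$;*

*(c) if $N=1$ and $F_1(0,x'_0)=3\eta>0$ for some $x_0'$, every estimate has $\mathbb E\,\ell_{\rm sup}\ge\eta(1-C\rho^{d/4})$.*

**Proof.** Let $\mathcal I_i(b)=\sum_t\mathbb E\,F_i(X_t-b,X'_t)^2$, which depends only on the design. Each $X'_t$ is uniform, so $\int\mathcal I_i(b)\,db\le nv$. By Markov's inequality, the set
$$A_i=\{b\in A_0:\mathcal I_i(b)\le2\cdot4^dnv\}$$
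has volume at least $4^{-d}/2$. By (8), removing $N-1$ balls of radius $2\rho$ leaves volume at least $4^{-d}/4$. We may therefore take the uniform prior on the separated tuples in $\prod_iA_i$. Given the other entries, $a_i$ is uniform on a set of volume at least $4^{-d}/4$.

Condition on those other entries. Let $Q$ be the law of the data with the $i$th term of $g_a$ deleted. Let $\Lambda_b$ be the likelihood ratio with respect to $Q$ when $a_i=b$. Wherever the $i$th term is nonzero the other terms vanish, so the success probability under $Q$ is $\frac12$ there. Independence of the units gives
$$\mathbb E_Q\Lambda_b^2=\prod_t\big(1+4\,\mathbb E F_i(X_t-b,X'_t)^2\big)\le e^{4\mathcal I_i(b)}\le\rho^{-d/2}.$$
Under $Q$ the data do not depend on $b$. The Cauchy–Schwarz inequality now yields
$$\mathbb E_b\mathbb E_Q\big[\Lambda_b\mathbf 1\{\|\hat x-b\|<\rho\}\big]\le\rho^{-d/4}\big(4^{d+1}(2\rho)^d\big)^{1/2}=C\rho^{d/4}.$$
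This proves (a).

For (b), the best rule has value at least $\frac12+\gamma$. Apply (a) to $\hat x=\hat\pi(x')$ for each $x'$ and integrate. The expected value of $\hat\pi$ is then at most $\frac12+C\rho^{d/4}H$.

For (c), fix a finite grid so fine that, for every $a_1$, some grid point $x$ has $F_1(x-a_1,x_0')\ge2\eta$. Let $\hat x$ maximize $\hat g(\cdot,x_0')$ on this grid. If $\ell_{\rm sup}<\eta$, then $g_a(\hat x,x_0')>\frac12$, so $\|\hat x-a_1\|<\rho$. Now apply (a). ∎

We use three fixed bump functions.

- The function $\varphi(z)=\min\{1,(2-2\|z\|)_+\}$ equals $1$ for $\|z\|\le\frac12$ and $0$ for $\|z\|\ge1$.
- The function $\chi$ is Lipschitz, has the same two properties, and has integral zero. It is obtained by subtracting from $\varphi$ a bump supported in the shell $\frac12\le\|z\|\le1$.
- The function $\psi$ is $\psi(y)=(y_1-\frac12)\omega(y)$. Here $\omega\ge0$ is smooth, nonzero, supported inside $(0,1)^d$, and symmetric under $y_1\mapsto1-y_1$. We scale it so that $|\nabla\psi|\le1$.

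For a dyadic cube $J$, let $\psi_J$ be $\psi$ transported to $J$ without changing its height. Then $\int\psi_J=0$, and $\psi_J$ does not change sign within any child of $J$.

Below, $c_0=c_0(d,L_X,L_Y)>0$ is small enough that the required bounds on heights and Lipschitz constants hold.

### B.4 Sharpness analysis

**Proof of Theorem 6.** The upper bounds are Thms. 2 and 3. We prove the three lower bounds for an arbitrary design and large $n$.

***Regret of rules.*** Let $m$ be the least integer with $2^{m(d+2)}\ge C_1n/\log n$, where $C_1$ is a large constant chosen below. Put $M=\lfloor m/5\rfloor$ and $\rho=2^{M-m}$.

*Step 1: the latent densities.* Give each dyadic cube $J\subseteq B$ of level $1,\dots,M$ an independent fair sign $\epsilon_J$, and let $b_J$ be its centre. Set $r_0=0$ and
$$r_k=r_{k-1}+\frac{2^{-k}}{\sqrt{2M}}\sum_{J\text{ of level }k}\epsilon_J\,\iota_J\,\psi_J,\qquad\iota_J=\mathbf 1\{|\nabla r_{k-1}(b_J)|\le1\}.$$
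The indicator $\iota_J$ depends only on signs at earlier levels. Hence $\nabla r_{k-1}(b_J)$ is a sum of fewer than $M$ martingale differences, each of length at most $(2M)^{-1/2}$. Its mean square is at most $\frac12$, so
$$\theta_J:=P(\iota_J=1)\ge\tfrac12.$$
For $J'\ne J$, the sign $\epsilon_{J'}$ is independent of $(\epsilon_J,\iota_{J'})$. Therefore, for $J$ of level $k$,
$$\mathbb E[\epsilon_J\,r_M]=(2M)^{-1/2}\,2^{-k}\,\theta_J\,\psi_J.\tag{9}$$

Every realization of $r_M$ is $C$-Lipschitz. To see this, fix $y\in B$, and let $k$ be the last level at which the cube $J\ni y$ has $\iota_J=1$. Such a level exists, because level $1$ qualifies. The gradient of the level-$i$ term is $C2^i$-Lipschitz, so
$$|\nabla r_M(y)|\le|\nabla r_{k-1}(b_J)|+C\sum_{i<k}2^{i-k}+1\le C.$$
Moreover, $r_M$ is bounded by $C$, vanishes outside $B$, and has integral zero.

*Step 2: the response functions.* Index the hidden doses by the $N=2^{Md}$ cubes $K\subseteq B$ of level $M+1$. Let $K_k$ be the level-$k$ ancestor of $K$. Choose $s_{k,K}\in\{\pm1\}$ so that $s_{k,K}\psi_{K_k}\ge0$ on $K$. For separated $a$, set
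$$f(x)=\sum_K\sum_{k=1}^M\epsilon_{K_k}\,s_{k,K}\,2^{k-m}\varphi\big(2^{m-k}(x-a_K)\big).$$
Each term is $2$-Lipschitz, and its gradient is supported in the shell $2^{k-m-1}\le\|x-a_K\|\le2^{k-m}$. These shells have disjoint interiors. Hence $f$ is $2$-Lipschitz. It is also bounded by $2\rho$ and vanishes outside $A$.

Apply Lem. 7(a) to $(c_0f,c_0r_M)$. By (9), the resulting flat model in $\mathscr L$ has ETT function $g_a$, with
$$F_K(z,x')=\Delta\sum_{k=1}^M\theta_{K_k}\,s_{k,K}\,\varphi(2^{m-k}z)\,\psi_{K_k}(x'),\qquad\Delta=\frac{c_0^2\,2^{-m}}{\sqrt{2M}}.$$

*Step 3: benefit and information.* For $x'\in K$, all terms of $F_K(0,x')$ are nonnegative. Thus
$$\gamma\ge\frac\Delta2\sum_{k=1}^M\ \sum_{J\subseteq B\text{ of level }k}\|\psi_J\|_{L^1}\ge cM\Delta.$$
Also $H\le CN\Delta\sum_k2^{-kd}\le C2^{Md}\Delta$.

For $k\le l$, the supports of the $k$th and $l$th terms of $F_K$ meet in a set of volume at most $C2^{(k-m)d}2^{-ld}$. Consequently,
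$$\iint F_K^2\le C\Delta^22^{-md}\sum_{1\le k\le l\le M}2^{-(l-k)d}\le C\Delta^2M2^{-md}.\tag{10}$$
We may therefore take $v=C2^{-m(d+2)}$, which gives $nv\le(C/C_1)\log n$.

For large $n$ we have $\log(1/\rho)\ge(\log n)/(2d+4)$. So the second condition in (8) holds once $C_1$ is large. Since $\rho\le2^{-4M}$, we have $N\le\rho^{-d/4}$. This gives the first condition in (8) for large $n$, and it also gives $\rho^{d/4}H\le C\Delta$. By Lem. 8(b),
$$\mathbb E\,\ell_{\rm rule}\ge(cM-C)\Delta\ge c'\sqrt m\,2^{-m}\asymp\sqrt{\log n}\,(\log n/n)^{1/(d+2)}.$$

***Uniform error.*** Let $m$ be the least integer with $2^{m(d+2)}\ge C_1n$, and define $M$ and $\rho$ as before. Let $x_0'$ be the centre of $B$. With one hidden dose $a$ and independent fair signs $\epsilon_k$, set
$$f(x)=\sum_{k=2}^M\epsilon_k2^{k-m}\varphi\big(2^{m-k}(x-a)\big),\qquad r(x')=\sum_{k=2}^M\epsilon_k2^{-k}\chi\big(2^k(x'-x_0')\big).$$
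In each sum the gradients are supported in shells with disjoint interiors, so both functions are $C$-Lipschitz. Lem. 7(a) applies to $(c_0f,c_0r)$ and gives
$$F_1(z,x')=c_0^22^{-m}\sum_{k=2}^M\varphi(2^{m-k}z)\,\chi\big(2^k(x'-x_0')\big).$$
The computation in (10) allows $v=CM2^{-m(d+2)}$, so $nv\le CM/C_1$. As $\log(1/\rho)\ge4M\log2$, condition (8) holds for large $C_1$. Since $F_1(0,x_0')=c_0^2(M-1)2^{-m}$, Lem. 8(c) gives $\mathbb E\,\ell_{\rm sup}\ge cn^{-1/(d+2)}\log n$.

***Average error.*** We use Assouad's argument. Let $\Phi_1,\dots,\Phi_N$ be functions on $\mathbb X^2$ with disjoint supports and heights at most $C\delta\le\frac14$. Suppose their $L^1$ norms are equal and at least $c\delta/N$. Put the uniform prior on $\sigma\in\{\pm1\}^N$, with $g_\sigma=\frac12+\sum_i\sigma_i\Phi_i$.

Flipping $\sigma_i$ changes the law of the data by a Kullback–Leibler divergence of at most $C\mathcal I_i$, where $\mathcal I_i=\sum_t\mathbb E\,\Phi_i(X_t,X_t')^2$. Disjointness gives $\sum_i\mathcal I_i\le Cn\delta^2$. On the support of $\Phi_i$, the losses under the two signs sum to at least $2\|\Phi_i\|_{L^1}$. By the inequalities of Pinsker and Cauchy–Schwarz,
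$$\mathbb E\,\ell_{\rm avg}\ge\sum_i\|\Phi_i\|_{L^1}\big(1-C\sqrt{\mathcal I_i}\big)\ge c\delta\tag{11}$$
whenever $n\delta^2/N$ is below a small constant.

Take $\delta=2^{-m}$ and $\Phi_I=c_0^2\delta\,\psi_I(x)\psi_B(x')$, where $I$ ranges over the level-$m$ cubes in $A$. Each $g_\sigma$ is realized by Lem. 7(a), with $f=c_0\delta\sum_I\sigma_I\psi_I$ and $r=c_0\psi_B$. Here $N\asymp\delta^{-d}$, so (11) applies with some $\delta\asymp n^{-1/(d+2)}$. ∎

**Proof of Proposition 4.** We begin with the upper bounds. In $\mathscr S$, the function $G$ is $\bar pL_Y$-Lipschitz in $x$. If $p(x')\ge p(y')>0$, then
$$|G(x,x')-G(x,y')|\le|p(x')-p(y')|+p(y')|g(x,x')-g(x,y')|\le2L_X\|x'-y'\|.$$
If $p(y')=0$, the left side is at most $p(x')\le L_X\|x'-y'\|$. So $G$ is Lipschitz on $\mathbb X^2$.

Under the uniform design, use the histogram $n^{-1}\sum_tY_tE_m(x,X_t)E_m(x',X'_t)$. Its bias is at most $C2^{-m}$ and its variance is at most $C4^{md}/n$. By (5), its expected uniform deviation from its mean is at most $C(\sqrt{m4^{md}/n}+m4^{md}/n)$. Choose $2^{m(2d+2)}\asymp n$ for $\ell_{\rm avg}$. Choose $2^{m(2d+2)}\asymp n/\log n$ for $\ell_{\rm sup}$ and for the maximizing rule. These choices give the stated upper bounds.

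For the lower bounds, let $\delta=2^{-m}$, and let $I\subseteq A$ and $K\subseteq B$ range over level-$m$ cubes. All the following models are realized by Lem. 7(b).

For $\ell_{\rm avg}$, take $\Phi_{I,K}=c_0\delta\,\psi_I(x)\psi_K(x')$. Then $N\asymp\delta^{-2d}$, and (11) applies with some $\delta\asymp n^{-1/(2d+2)}$.

For $\ell_{\rm rule}$, take $\rho=\delta/64$ and $F_K(z,x')=c_0\rho\,\varphi(z/\rho)\psi_K(x')$. Then $N\le\delta^{-d}$, $v\le C\delta^{2d+2}$, $\gamma\asymp\delta$ and $H=2\gamma$. Condition (8) holds for some $\delta\asymp(\log n/n)^{1/(2d+2)}$, and Lem. 8(b) gives the bound.

For $\ell_{\rm sup}$, keep a single $F_K$ and apply Lem. 8(c) at a maximizer of $\psi_K$. ∎

**Proof of Proposition 5.** In $\mathscr S$ the curve $\tau$ is $L_Y$-Lipschitz, and the uniform design has $\mathbb E[Y_t\mid X_t]=\tau(X_t)$. Take the histogram $n^{-1}\sum_tY_tE_m(x,X_t)$ with $2^{m(d+2)}\asymp n/\log n$. By (5), its expected uniform error is at most $C(\log n/n)^{1/(d+2)}$. Its maximizer attains the upper bound.

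For the lower bound in $\mathscr L$, let $w(x')=(\frac12-x'_1)_+$, which has integral $\frac18$ and vanishes on $A$. Let $f(x)=c_0\rho\,\varphi((x-a)/\rho)$. With a fair sign $U$ and a binary outcome, set
$$p_U=1+c_0U\big(w-\tfrac18\big),\qquad h_U=\tfrac12+\big(U+\tfrac{c_0}8\big)f.$$
Then $p\equiv1$ and $g(x,x')=\frac12+c_0f(x)w(x')$. The diagonal equals $\frac12$ for every $a$, while $\tau=\frac12+c_0f/8$.

Here $N=1$ and $v\le C\rho^{d+2}$, so (8) holds for some $\rho\asymp(\log n/n)^{1/(d+2)}$. By Lem. 8(a), $\|\hat x-a\|\ge\rho$ with probability tending to one. On that event, $\ell_{\rm fix}=c_0^2\rho/8$. ∎
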